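\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbf Z}
\newcommand{\y}{\mathbf y}
\newcommand{\f}{\mathbf f}
\newcommand{\one}{\mathbf 1}
\newcommand{\tb}{\tilde\beta}
\newcommand{\hb}{\widehat\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm E}
\DeclareMathOperator{\supp}{supp}

\title{Selecting a model of a given size in high-dimensional regression:\\
the LASSO against the best subset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a selected model must be to do as well as the best model with $s$ variables, when no sparse model is assumed to be true. If the restricted condition number is $\kappa$, the LASSO stopped at $K$ variables and refitted explains at least the fraction $\min\{1,K/(\kappa s)\}$ of what the best $s$ variables explain. No larger constant fraction can be guaranteed from polynomially many evaluations of a general convex loss or, under the small-set expansion hypothesis, in polynomial time for least squares. If the columns are normalized and only the compatibility constant $\phi$ of the best subset is controlled, the LASSO alone can fail. Followed by the elimination procedure of Bickel, Ritov and Tsybakov, it matches the best subset with $s/\phi+s+3$ variables, and with slightly more it satisfies a sharp oracle inequality that has no pruning term. With Gaussian noise and unlimited computation, a sharp inequality at the fast rate can hold for all designs if and only if $K\ge 2s$.
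\end{abstract}

\section{Introduction}

Let $Y_i=f(\mathbf X_i)+\xi_i$, $i=1,\dots,n$, where the points $\mathbf X_i$ are fixed and $f$ is unknown. We approximate $f$ by a linear combination of $p$ given functions, for example products of step functions, and $p$ may be much larger than $n$. In vector form $\y=\f+\xi$, and the values of the $p$ functions are the columns $z_1,\dots,z_p$ of a matrix $\Z$. We put $\langle u,v\rangle=u'v/n$ and $\|u\|^2=\langle u,u\rangle$, and we normalize the columns so that $\|z_j\|\le1$. The vector $\f$ is arbitrary. It need not be close to the span of a few columns, or of all of them.

Write $|\beta|_0$ for the number of non-zero coordinates of $\beta$. We want a vector $\hb$ with $|\hb|_0\le K$ that does as well as the best model of size $s$. This can refer to the fit,
\begin{equation}\label{fit}
\|\y-\Z\hb\|^2\le\min_{|\beta|_0\le s}\|\y-\Z\beta\|^2,
\end{equation}
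or to the prediction loss,
\begin{equation}\label{pred}
\|\f-\Z\hb\|^2\le\min_{|\beta|_0\le s}\|\f-\Z\beta\|^2+r_n,
\end{equation}
where the remainder $r_n$ does not depend on $\f$ and has the fast rate $1/n$. Finding the best subset is NP-hard, cf.\ Natarajan (1995), so one takes $K>s$. The question is how much larger $K$ has to be.

Bickel, Ritov and Tsybakov (2010), henceforth BRT, needed such a selector at each step of their hierarchical search for interactions. On the strength of a simulation they advised against stopping the LASSO at $K$ variables. They proposed to let it run further and to prune its solution $\tb$, and they proved that a randomized pruning raises the expected loss by at most $\|\tb\|_1^2/(K-1)$. This term does not vanish as $n$ grows, so for a fixed $K$ it yields neither \eqref{fit} nor \eqref{pred}.

Much has been learned about \eqref{fit} since then, in terms of a restricted condition number $\kappa$. Forward selection explains the fraction $1-e^{-K/(\kappa s)}$ of what the best subset explains, cf.\ Das and Kempe (2011), Elenberg et al.\ (2018). Up to a numerical tolerance, \eqref{fit} is reached with $O(\kappa^2s)$ variables by replacement steps or hard thresholding, cf.\ Shalev-Shwartz, Srebro and Zhang (2010), Jain, Tewari and Kar (2014), and with about $2\kappa s$ by the thresholding rules of Liu and Barber (2020). Axiotis and Sviridenko (2021) reach it with $O(\kappa s)$ variables and need the upper eigenvalue only for pairs of columns. They conjectured that the order $\kappa s$ cannot be improved, and this barrier is the subject of Lin, Mirrokni and Woodruff (2026).

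For the LASSO itself we know of no comparable statement, although the refitted LASSO competes well with the best subset in experiments, cf.\ Hastie, Tibshirani and Tibshirani (2020). The guarantee of Axiotis and Yasuda (2023) is for a sequence of LASSO problems that imitates a greedy method. The usual bounds on the size of the LASSO model are of order $\kappa s$ only if a sparse model is nearly correct, cf.\ Bickel, Ritov and Tsybakov (2009), Belloni and Chernozhukov (2013). Inequality \eqref{pred} is known for the LASSO and for exponential weights, cf.\ Koltchinskii, Lounici and Tsybakov (2011), Rigollet and Tsybakov (2011), but for general $\f$ these estimators are not sparse.

We have three aims. The first is to find the exact trade-off between size and fit when $\kappa$ is bounded. In Section~\ref{sec:lasso} we show that the refitted LASSO explains the fraction $\min\{1,K/(\kappa s)\}$, so that \eqref{fit} holds from $K=\kappa s$ on. In Section~\ref{sec:lower} we show that no efficient algorithm has a better guarantee at any ratio $K/s$. This is unconditional for convex losses given by an oracle, and rests on the small-set expansion hypothesis for least squares. In this worst-case sense the LASSO is an optimal method for the $\ell_0$ problem.

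The second aim is to treat highly correlated variables, where $\kappa$ grows with $K$ and the advice of BRT is right. In Section~\ref{sec:elim} we give a stopping rule for the LASSO under which their pruning term disappears. Both \eqref{fit} and \eqref{pred} then hold with about $s/\phi+s$ variables. Here $\phi$ is the compatibility constant of the competing subset, and no other subset has to be well conditioned.

The third aim is to separate the price of computation from that of noise. In Section~\ref{sec:exh} we show that, for Gaussian noise and without any limit on computation, the least size that allows \eqref{pred} for all designs is exactly $2s$. Section~\ref{sec:ex} contains two examples. All the results concern fit and prediction, not the identification of a true set of variables.

\section{Model selection by the LASSO alone}\label{sec:lasso}

Our main case is $Q(\beta)=\|\y-\Z\beta\|^2$, but in this section $Q$ may be any differentiable convex function on $\mathbb R^p$ that is bounded from below. Let $\phi_-(m)$ and $\phi_+(m)$ be the best constants such that
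\[
\phi_-(m)\|\Delta\|_2^2\le Q(\beta+\Delta)-Q(\beta)-\nabla Q(\beta)'\Delta\le\phi_+(m)\|\Delta\|_2^2
\]
for all $\beta$ and all $\Delta$ with $|\Delta|_0\le m$. For least squares these are the extreme sparse eigenvalues of $\Z'\Z/n$. Put
\[
\Gamma(A)=Q(0)-\inf_{\supp\beta\subset A}Q(\beta),\qquad \Gamma_s=\max_{|S|\le s}\Gamma(S).
\]
For least squares $\Gamma(A)$ is the sum of squares explained by the model $A$.

A LASSO solution at level $\lambda\ge0$ is a minimizer $\tb$ of $Q(\beta)+2\lambda\|\beta\|_1$, cf.\ Tibshirani (1996). With $c=-\nabla Q(\tb)/2$ it is characterized by
\begin{equation}\label{kkt}
|c_j|\le\lambda,\qquad c_j\tb_j=\lambda|\tb_j|,\qquad j=1,\dots,p.
\end{equation}
The vector $c$ is the same for all solutions and is continuous in $\lambda>0$. Let $E_\lambda=\{j:|c_j|=\lambda\}$, with $E_0=\{1,\dots,p\}$.

\medskip
{\it Definition of a LASSO model.} We call $A$ a LASSO model if $\supp\tb\subset A\subset E_\lambda$ for some $\lambda\ge0$ and some solution $\tb$ at that level. The active sets in the LASSO algorithm of Efron et al.\ (2004) are of this kind.

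If $1\le K\le p$ and $\phi_-(K)>0$, there is a LASSO model of size exactly $K$. Indeed, let $\lambda^*$ be the largest level with $|E_{\lambda}|\ge K$. The solutions at higher levels have fewer than $K$ non-zero coordinates and satisfy $Q(\tb)\le Q(0)$, so they are bounded. Any limit point as $\lambda\downarrow\lambda^*$ is a solution at $\lambda^*$ with fewer than $K$ non-zero coordinates, and we complete its support within $E_{\lambda^*}$.

\begin{theorem}\label{th:lasso}
Let $A$ be a LASSO model of size $K$, and suppose that $\phi_-(K+s)>0$ and $\kappa=\phi_+(K)/\phi_-(K+s)<\infty$. Then
\[
\Gamma(A)\ge\min\Big\{1,\frac{K}{\kappa s}\Big\}\,\Gamma_s .
\]
In particular, for least squares, the refit on $A$ satisfies \eqref{fit} for every $\y$ if $K\ge\kappa s$.
\end{theorem}

\begin{proof}
Write $\phi_-=\phi_-(K+s)$, $\phi_+=\phi_+(K)$ and $g=Q(0)-Q(\tb)\ge0$. Let $\beta$ be supported in $S$ with $|S|\le s$, and let $\Delta=\beta-\tb$. Then
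\[
Q(\beta)-Q(\tb)\ge\sum_{j}\big(\phi_-\Delta_j^2-2c_j\Delta_j\big).
\]
By \eqref{kkt}, a term with $j\notin S$ is non-negative, since there $-c_j\Delta_j=\lambda|\tb_j|$. A term with $j\in S$ is at least $-\lambda^2/\phi_-$. Hence
\[
\Gamma_s\le g+s\lambda^2/\phi_- .
\]
Now add $c_j/\phi_+$ to $\tb_j$ for each $j\in A$. Since $|c_j|=\lambda$ on $A$, this lowers $Q$ by at least $K\lambda^2/\phi_+$. Thus
\[
\Gamma(A)\ge g+K\lambda^2/\phi_+ ,
\]
and the result follows by comparing the two bounds term by term.
\end{proof}

Bounds on the gain from refitting are familiar, cf.\ Liu (2026). The point here is that the same $\lambda$ also limits what any small model can gain over $\tb$.

The LASSO path may have exponentially many pieces, cf.\ Mairal and Yu (2012), but we need not follow it. We bisect on the level, keeping $\lambda_1<\lambda_2$ with $|E_{\lambda_1}|\ge K>|E_{\lambda_2}|$. For least squares with rational data each step is a convex quadratic program, and the levels at which $E_\lambda$ changes are rationals of polynomial bit length. After polynomially many steps $[\lambda_1,\lambda_2]$ contains only one of them. Any set of size $K$ between $E_{\lambda_2}$ and $E_{\lambda_1}\cup E_{\lambda_2}$ is then a LASSO model.

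For a general $Q$ with $0<\phi_-(p)\le\phi_+(p)<\infty$, the solution is Lipschitz in $\lambda$ and the proximal gradient method converges to it linearly. Bisection then meets the definition up to an arbitrarily small error in $c$, hence exactly for $Q$ plus a small linear function. So the theorem holds up to an additive tolerance, at a cost polynomial in the logarithm of its inverse.

The upper eigenvalue cannot be removed from Theorem~\ref{th:lasso}, as the following deterministic relative of the correlated example in BRT shows.

\begin{example}\label{ex:corr}
Let $z_1,\dots,z_s$ be orthonormal and orthogonal to the other $p-s$ columns. Let those have unit norm and all pairwise inner products $1/2$. The Gram matrix has no eigenvalue below $1/2$. Choose $\y$ with $\langle\y,z_j\rangle=0.9$ for $j\le s$ and $\langle\y,z_j\rangle=1$ for $j>s$.

At every level $\lambda<1$ all the variables of the second group have non-zero coefficients. Thus a LASSO model $A$ of size $K<p-s$ arises at $\lambda=1$ and lies in the second group. It has $\Gamma(A)=2K/(K+1)<2$, while $\Gamma_s\ge0.81s$. However large $K$ and $p$ are, the LASSO explains less than the fraction $2.5/s$ of what the best subset explains.
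\end{example}

\section{Randomized and greedy elimination}\label{sec:elim}

From now on $Q(\beta)=\|\y-\Z\beta\|^2$ unless stated otherwise. In Example~\ref{ex:corr} the budget is used up by many variables with tiny coefficients. The remedy is to count such variables fractionally, to run the LASSO until this count reaches $K$, and to prune. For $b\in\mathbb R^p$ and $t>0$ put
\[
N_b(t)=\sum_j\min\{1,|b_j|/t\},\qquad V_b(t)=\sum_j|b_j|\,(t-|b_j|)_+ ,
\]
and let $N_b(0)=|b|_0$.

\medskip
{\it Definition of the elimination procedure.} Let $b$ have $k+1\ge2$ non-zero coordinates, and let $\tau$ be the unique solution of $N_b(\tau)=k$. The numbers $q_i=(1-|b_i|/\tau)_+$, $i\in\supp b$, sum to one. Let $\bar b$ be obtained from $b$ by raising to $\tau$ the absolute value of every non-zero coordinate that is below $\tau$, keeping its sign. If $q_i>0$, let $b^{(i)}$ be $\bar b$ with its $i$th coordinate set to zero.

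A {\it randomized} step replaces $b$ by $b^{(i)}$ with probability $q_i$. This is the step of BRT. As a sampling design it goes back to Till\'e (1996). A {\it greedy} step takes instead the $b^{(i)}$ with the smallest value of $Q$. Steps are repeated as long as more than $K$ non-zero coordinates remain.

\medskip
We need a form of the bound of BRT in which the large coordinates cost nothing. We write $\E^*$ for expectation over the randomization.

\begin{lemma}\label{lem}
Let $\hb$ be the result of greedy elimination started at $b$, and let $t>0$ satisfy $N_b(t)\le K$. Then
\[
Q(\hb)\le Q(b)+V_b(t)+t^2,\qquad \|\hb-b\|_1\le2tN_b(t).
\]
For randomized elimination the first bound holds for $\E^*Q(\hb)$ and the second holds surely.
\end{lemma}

\begin{proof}
We may assume $|b|_0>K$. Consider one step. We have $\sum_iq_ib^{(i)}=b$, and a variance is at most the second moment about any point. Therefore
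\[
\sum_iq_iQ(b^{(i)})-Q(b)=\sum_iq_i\|\Z(b^{(i)}-b)\|^2\le\sum_iq_i\|\Z(b^{(i)}-\bar b)\|^2\le\tau^2 .
\]
So a greedy step raises $Q$ by at most $\tau^2$, and a randomized step does so on average.

The step does not touch the coordinates that exceed $\tau$ in absolute value. The others stay at most $\tau$, and the sum of their absolute values is preserved because $\sum_iq_i=1$. Hence $N_b(u)$ is unchanged for $u\ge\tau$. By induction, the step that leaves $k$ coordinates uses the threshold $\tau_k$ defined by $N_b(\tau_k)=k$ for the initial $b$. These thresholds increase as $k$ decreases, and $\tau_K\le t$.

For almost every $u$,
\[
V_b'(u)=\sum_{|b_j|<u}|b_j|=-u^2N_b'(u).
\]
Integration gives $V_b(\tau_{k-1})-V_b(\tau_k)\ge\tau_k^2$, and so
\[
\sum_{k=K}^{|b|_0-1}\tau_k^2\le\tau_K^2+V_b(\tau_K)\le t^2+V_b(t).
\]
This proves the first bound. Only the coordinates with $|b_j|\le t$ ever change. The sum of their absolute values is preserved and is at most $tN_b(t)$, which gives the second bound.
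\end{proof}

{\it Definition of the estimator.} Fix $K\ge1$ and $\lambda_0\ge0$. Take a level $\lambda\ge\lambda_0$ and a LASSO solution $\tb$ at that level such that
\begin{equation}\label{stop}
N_{\tb}(\lambda)=K,\qquad\text{or}\qquad \lambda=\lambda_0\ \text{ and }\ N_{\tb}(\lambda)\le K .
\end{equation}
Let $\hb$ be the result of greedy elimination started at $\tb$.

Such a pair exists. For every design there is a continuous piecewise linear path of solutions on $[0,\infty)$ that vanishes for large $\lambda$, cf.\ Tibshirani (2013), and we may descend along it until \eqref{stop} holds. Since $\lambda N_{\tb}(\lambda)$ is piecewise linear along this path, a pair can also be found by bisection as in Section~\ref{sec:lasso}.

\medskip
For a non-empty set $S$ define the compatibility constant, cf.\ van de Geer and B\"uhlmann (2009),
\[
\phi(S)=\inf\Big\{\frac{|S|\,\|\Z\Delta\|^2}{\|\Delta_S\|_1^2}:\ \Delta\ne0,\ \|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1\Big\},
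\]
and let
\[
M(S)=\frac{|S|}{\phi(S)}+|S|+3 .
\]
Taking for $\Delta$ independent random signs on $S$ shows that $\phi(S)\le1$.

\begin{theorem}\label{th:main}
The estimator $\hb$ has at most $K$ non-zero coordinates and has the following properties.
\begin{itemize}
\item[(i)] Let $\lambda_0=0$. Then $Q(\hb)\le Q(\beta)$ for every $\beta$ supported in a set $S$ with $M(S)\le K$.
\item[(ii)] Let $\y=\f+\xi$ with $\max_j|\langle\xi,z_j\rangle|\le\eps\lambda_0$, where $0\le\eps<1/22$. Then
\[
\|\f-\Z\hb\|^2\le\|\f-\Z\beta\|^2+(1+\eps)^2\lambda_0^2\,M(S)
\]
for every $\beta$ supported in a set $S$ with $M(S)\le(1-22\eps)K$.
\item[(iii)] Let $\lambda_0=0$ and $K\ge2$. Then, with no compatibility condition, $Q(\hb)\le Q(\beta)+\|\beta\|_1^2/(K-1)$ for every $\beta$.
\end{itemize}
With randomized elimination the same bounds hold for the $\E^*$-expectations of the left-hand sides.
\end{theorem}

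\begin{proof}
Part (i) is part (ii) with $\f=\y$ and $\eps=0$. If $\lambda=0$, then $\hb=\tb$ minimizes $Q$, in (ii) we have $\Z'\xi=0$, and all the claims are immediate. Let $\lambda>0$, and put $N=N_{\tb}(\lambda)$ and $V=V_{\tb}(\lambda)$.

To prove (ii), write $s=|S|$, $\Delta=\beta-\tb$, $x=\|\Delta_S\|_1$ and $w=\|\Delta_{S^c}\|_1=\|\tb_{S^c}\|_1$. By \eqref{kkt},
\[
Q(\tb)-Q(\beta)=2c'\Delta-\|\Z\Delta\|^2\le2\lambda(x-w)-\|\Z\Delta\|^2 .
\]
The difference of the prediction losses is
\begin{equation}\label{R}
R=\|\f-\Z\hb\|^2-\|\f-\Z\beta\|^2=Q(\hb)-Q(\beta)+2\langle\xi,\Z(\hb-\beta)\rangle .
\end{equation}
Lemma~\ref{lem} with $t=\lambda$ bounds $Q(\hb)$, and it shows that the last term is at most $2\eps\lambda(x+w+2\lambda N)$. Hence
\begin{equation}\label{basic}
R\le\lambda^2(1+4\eps N)+V+2(1+\eps)\lambda x-2(1-\eps)\lambda w-\|\Z\Delta\|^2 .
\end{equation}

We now show that the term in $w$ pays for $V$ with room to spare. Let $\pi_j=\min\{1,|\tb_j|/\lambda\}$. Then $V=\lambda^2\sum_j\pi_j(1-\pi_j)\le\lambda^2N$. Moreover $\pi_j(2-\pi_j)\le\min\{1,2|\tb_j|/\lambda\}$, so that
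\[
V+\lambda^2N=\lambda^2\sum_j\pi_j(2-\pi_j)\le\lambda^2s+2\lambda w .
\]
A convex combination of these two bounds on $V$ gives
\begin{equation}\label{comb}
V-2\alpha\lambda w\le\lambda^2\big[\alpha s-(2\alpha-1)N\big],\qquad0\le\alpha\le1 .
\end{equation}

If $w\le3x$, then $\|\Z\Delta\|^2\ge\phi(S)x^2/s$. We maximize \eqref{basic} over $x$ and use \eqref{comb} with $\alpha=1-\eps$ to get
\[
R\le\lambda^2\big[1+s+(1+\eps)^2s/\phi(S)-(1-6\eps)N\big].
\]
If $w>3x$, we drop $\|\Z\Delta\|^2$, replace $x$ by $w/3$, and use \eqref{comb} with $\alpha=(2-4\eps)/3$ to get
\[
R\le\tfrac13\lambda^2\big[3+2s-(1-20\eps)N\big].
\]
Since $3+2s\le M(S)$, in both cases
\[
R\le\lambda^2\big[(1+\eps)^2M(S)-(1-20\eps)N\big]_+ .
\]
If $N=K$, the right-hand side is zero, because $(1+\eps)^2(1-22\eps)\le1-20\eps$. Otherwise $\lambda=\lambda_0$ by \eqref{stop}. This proves (ii).

In (iii) we have $N=K$, so $\|\tb\|_1\ge\lambda K$ and $V\le\lambda^2K$. The lemma and the definition of the LASSO give
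\[
Q(\hb)-Q(\beta)\le\lambda^2+V+2\lambda(\|\beta\|_1-\|\tb\|_1)\le2\lambda\|\beta\|_1-(K-1)\lambda^2\le\frac{\|\beta\|_1^2}{K-1}.
\]
The elimination entered only through Lemma~\ref{lem}, so the randomized case is the same.
\end{proof}

Suppose that the $\xi_i$ are independent $N(0,\sigma^2)$, fix $0<\eps<1/22$, and take $\lambda_0=\eps^{-1}\sigma\sqrt{2\log(2p/\delta)/n}$. With probability at least $1-\delta$, part (ii) gives
\begin{equation}\label{oracle}
\|\f-\Z\hb\|^2\le\|\f-\Z\beta\|^2+C(\eps)\,\frac{\sigma^2|S|\log(2p/\delta)}{n\,\phi(S)}
\end{equation}
for all $\beta$ and $S$ as in (ii). This remainder has the same order as that of the unpruned LASSO in Koltchinskii, Lounici and Tsybakov (2011). The size required depends neither on $n$ nor on $\f$, and the procedure uses neither $S$ nor $\phi(S)$. The greedy version is a deterministic backward procedure with control of the prediction loss. We prove nothing about the standard backward selection, which refits by least squares at each step.

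The condition on $\phi(S)$ allows exact collinearity among columns outside $S$. Up to constants it is weaker than the sparse eigenvalue conditions used for \eqref{fit} in the papers cited above. Indeed, take $\Delta$ as in the definition of $\phi(S)$. Maurey's randomization, cf.\ BRT, replaces $\Delta_{S^c}$ by an unbiased vector with at most $m$ non-zero coordinates and raises $\|\Z\Delta\|^2$ by at most $\|\Delta_{S^c}\|_1^2/m$ on average. Hence
\[
\phi(S)\ge\phi_-(s+m)-9s/m,\qquad s=|S|,
\]
which is a known transfer argument, cf.\ Oliveira (2016).

When the whole Gram matrix has a known lower bound, the additive term $|S|$ in $M(S)$ can be removed by changing the initial estimator. Put
\[
H_s(b)=\min\Big\{\sum_{j\in\supp b}b_j^2\,(1/v_j-1):\ 0<v_j\le1,\ \sum_{j\in\supp b}v_j\le s\Big\}.
\]
Then $H_s(b)+\|b\|_2^2$ is the square of the $s$-support norm of Argyriou, Foygel and Srebro (2012). So $Q+\phi H_s$ is convex when $\Z'\Z/n\succeq\phi I$. It is a relaxation of the best subset problem of the kind studied by Pilanci, Wainwright and El Ghaoui (2015).

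\begin{proposition}\label{prop}
Let $\Z'\Z/n\succeq\phi I$ with $\phi>0$, let $b$ minimize $Q+\phi H_s$, and let $K\ge s/\phi+1$. Then the result $\hb$ of greedy elimination started at $b$ satisfies \eqref{fit}.
\end{proposition}

\begin{proof}
As $H_s(\beta)=0$ for $|\beta|_0\le s$, it suffices to show that $Q(\hb)\le Q(b)+\phi H_s(b)$. We may assume $|b|_0>K$. Let $N_b(t)=K$, let $v$ attain $H_s(b)$, and put $\pi_j=v_j/(v_j+\phi(1-v_j))$. Then $0<\pi_j\le1$ and $1/\pi_j-1=\phi(1/v_j-1)$. Since $\phi\le1$, also $\sum_j\pi_j\le s/\phi\le K-1$. Minimizing the left-hand side over $\pi_j\in(0,1]$ shows that
\[
b_j^2(1/\pi_j-1)+t^2\pi_j\ge|b_j|(t-|b_j|)_++t^2\min\{1,|b_j|/t\}.
\]
Summation gives $\phi H_s(b)+t^2(K-1)\ge V_b(t)+t^2K$. Now apply Lemma~\ref{lem}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We turn to the optimality of these sizes. For least squares we use the small-set expansion hypothesis of Raghavendra and Steurer (2010), in the form that excludes randomized algorithms. Here $\one_S$ is the indicator vector of $S$.

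\medskip
{\it Small-set expansion hypothesis.} For every $\eta>0$ there is $\delta>0$ for which no randomized polynomial-time algorithm solves the following problem with bounded error. The input is a symmetric $p\times p$ matrix $P$ with non-negative rational entries and unit row sums, and $s=\delta p$. One must distinguish the case where $\one_S'P\one_S\ge(1-\eta)s$ for some $S$ of size $s$ from the case where $\one_S'P\one_S\le\eta s$ for all $S$ of size $s$.

\medskip
For hardness in terms of the condition number see Lin, Mirrokni and Woodruff (2026). We claim no priority for the order of magnitude in part (ii) below or for the type of reduction. We give a proof because the exact constant is needed. Part (i) hides a random set, a device familiar from submodular maximization, cf.\ Nemhauser and Wolsey (1978).

\begin{theorem}\label{th:lower}
Fix a rational $0<\phi<1$ and numbers $a>0$ and $\rho$ with $a\phi<\rho\le1$. Consider the losses $Q$ with $\phi\le\phi_-(p)\le\phi_+(p)\le1$. Say that a randomized algorithm succeeds on $(Q,s)$ if, with probability at least $1/2$, it returns a set $A$ with $|A|\le as$ and $\Gamma(A)\ge\rho\,\Gamma_s$.
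\begin{itemize}
\item[(i)] There is a constant $C$ such that, for $p\ge Cs$, an algorithm that sees $Q$ only through its values and gradients at $m$ adaptively chosen points, and succeeds for all such $Q$, has $m\ge2^{s-1}-1$.
\item[(ii)] Under the small-set expansion hypothesis, no polynomial-time algorithm with input $(\Z,\y,s)$ succeeds for all least squares losses in this class.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For a small $\eta>0$ put $\theta=(1-\phi(1+\eta))/(1+\eta)^2\in(0,1)$. For $|S|=s$ let $g_S(\beta)=s^{-1/2}\one_S'\beta-\eta\|\beta\|_2$, and define
\[
Q_0(\beta)=\frac{\|\beta\|_2^2-2\cdot\one'\beta}{1+\eta},\qquad
Q_S(\beta)=Q_0(\beta)-\frac{\theta\,(g_S(\beta))_+^2}{1+\eta}.
\]
The function $Q_S$ is continuously differentiable. The set $\{g_S>0\}$ is convex, and outside it $Q_S=Q_0$. Inside it, half the Hessian of $(1+\eta)Q_S$ equals
\[
I-\theta\,\nabla g_S\nabla g_S'-\theta\,g_S\nabla^2g_S ,
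\]
where $\|\nabla g_S\|_2\le1+\eta$ and $0\preceq-g_S\nabla^2g_S\preceq\eta I$. Its eigenvalues lie in $[\phi(1+\eta),1+\eta]$, so $Q_S$ belongs to the class. Minimizing $Q_S$ over the multiples of $\one_S$ gives
\[
(1+\eta)\Gamma_s\ge\frac{s}{1-\theta(1-\eta)^2}.
\]
The right-hand side tends to $s/\phi$ as $\eta\to0$. Fix $\eta$ so small that it exceeds $as/\rho$ and that $a\le4/\eta^2$.

Draw $S$ uniformly at random. For a fixed set $H$ with $|H|\le4s/\eta^2$, a union bound gives
\begin{equation}\label{hit}
\mathrm P\big(|S\cap H|\ge\eta^2s/4\big)\le2^s\Big(\frac{4s}{\eta^2p}\Big)^{\eta^2s/4}\le2^{-s}
\end{equation}
if $p\ge Cs$ with $C$ large enough. To a point $\beta\ne0$ attach $H=\{j:|\beta_j|>\eta\|\beta\|_2/(2\sqrt s)\}$, which has at most $4s/\eta^2$ elements. By the Cauchy--Schwarz inequality,
\[
s^{-1/2}\one_S'\beta\le\big(\eta/2+\sqrt{|S\cap H|/s}\,\big)\|\beta\|_2 .
\]
So outside the event in \eqref{hit} we have $g_S(\beta)<0$, and $Q_S$ and $Q_0$ have the same value and gradient at $\beta$. At $\beta=0$ they always do.

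Fix the coins of the algorithm and run it on $Q_0$. Apply \eqref{hit} to its $m$ queries, and to $H=A$ if its output $A$ has at most $as$ elements. Except with probability $(m+1)2^{-s}$, the run on $Q_S$ is identical and, if $|A|\le as$, we have $Q_S=Q_0$ on all vectors supported in $A$. In that case $(1+\eta)\Gamma(A)=|A|\le as$, so $\Gamma(A)<\rho\,\Gamma_s$. Success therefore requires $(m+1)2^{-s}\ge1/2$.

(ii) Take an instance $P$ with $s\ge2$ and a small $\eta$, to be fixed below. Put $B=P^2$, $\theta=1-\phi$ and
\[
G=I-\theta B=\phi I+\theta\sum_{i<j}B_{ij}(e_i-e_j)(e_i-e_j)' .
\]
The eigenvalues of $G$ lie in $[\phi,1]$. A positive rational $u/v$ is a sum of polynomially many rational squares, obtained from the binary expansion of $uv$. Hence a rational $\Z$ with $\Z'\Z/n=G$ can be written down in polynomial time, with zero rows added to make $n$ a square. Let $\y=\Z\one/\phi$. Since $G\one=\phi\one$, we have $\langle\y,z_j\rangle=1$ for all $j$. Thus $\Gamma(A)=\one'G_A^{-1}\one$, where the subscript denotes a principal submatrix.

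In the first case of the hypothesis, $\one_S'B\one_S=\|P\one_S\|_2^2\ge(1-\eta)^2s$. Hence
\begin{equation}\label{yes}
\Gamma_s\ge\frac{s^2}{\one_S'G\one_S}\ge\frac{s}{\phi+2\eta}.
\end{equation}

In the second case every set $U$ satisfies
\[
\one_U'P\one_U\le2\eta s\max\{1,|U|/s\}^2 .
\]
For $|U|\le s$ this follows by enlarging $U$. For $|U|>s$ it follows by averaging over the subsets of size $s$, since a random one contains any given pair with probability at least $s^2/(2|U|^2)$.

Let $|A|\le as$. The vector $v=P\one_A$ has entries in $[0,1]$ with sum $|A|$. Put $\gamma=\eta^{1/3}$, which we may assume to be at most $\min\{1,a\}$, and $U=A\cup\{i:v_i>\gamma\}$. Then $|U|\le2as/\gamma$ and
\[
\one'B_A\one=\sum_iv_i^2\le\gamma as+\one_U'P\one_U\le(a+8a^2)\gamma s .
\]
The matrix $B_A$ is non-negative with row sums at most one, so $\one'B_A^k\one\le\one'B_A\one$ for $k\ge1$. Therefore
\begin{equation}\label{no}
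\Gamma(A)=\sum_{k\ge0}\theta^k\,\one'B_A^k\one\le as+(a+8a^2)\gamma s/\phi .
\end{equation}
Since $\rho/\phi>a$, we can fix $\eta$ so small that $\rho$ times the bound in \eqref{yes} exceeds the bound in \eqref{no}. Running a successful algorithm twice and computing $\Gamma(A)$ for its outputs would then distinguish the two cases.
\end{proof}

On this class Theorem~\ref{th:lasso} guarantees the fraction $\min\{1,a\phi\}$ with $K=as$ variables, so its whole trade-off curve is optimal. The designs in (ii) also have $\|z_j\|\le1$ and $\phi(S)\ge\phi$ for all $S$. Under the same hypothesis, the factor $1/\phi$ in Proposition~\ref{prop} is therefore exact, and the factor $1/\phi+1$ in Theorem~\ref{th:main}(i) is within one of the best possible. The limit applies to prediction as well, since \eqref{oracle} turns into \eqref{fit} when $\sigma=0$.

\section{Exhaustive selection}\label{sec:exh}

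With unlimited computation, $K=s$ is enough for \eqref{fit}. It is not enough for \eqref{pred}, because noise can make us choose the wrong one of two distant models that fit almost equally well. For $s=1$ this is the known weakness of selectors, cf.\ Juditsky, Rigollet and Tsybakov (2008). It is cured by mixing two models, cf.\ Audibert (2007), Dai, Rigollet and Zhang (2012), Liang, Rakhlin and Sridharan (2015), and the case $K\ge2s$ of part (i) below is a version of that argument. Random pruning extends it to $s<K<2s$, at a price that part (ii) shows to be unavoidable.

For an estimator $\hb$, possibly randomized, define the regret
\[
\mathcal R(\hb,\f)=\E\|\f-\Z\hb\|^2-\min_{|\beta|_0\le s}\|\f-\Z\beta\|^2 .
\]

\begin{theorem}\label{th:exh}
Let the $\xi_i$ be independent $N(0,\sigma^2)$ with $\sigma>0$. Let $1\le s<K\le p$ and $0<\phi\le1$, and put
\[
\omega=\frac{(2s-K)_+}{\phi\,(K-s)} .
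\]
\begin{itemize}
\item[(i)] Suppose that $K\ge2s$ or that $\phi_-(2s)\ge\phi$. There is an estimator with $|\hb|_0\le K$ such that, for all $\f$ and an absolute constant $C$,
\[
\mathcal R(\hb,\f)\le C(1+\omega)\,\frac{\sigma^2s\log(ep/s)}{n}.
\]
\item[(ii)] Suppose that $K<2s\le p\le n$. There is a design whose Gram matrix has all its eigenvalues in $[\phi,1]$ such that every estimator with $|\hb|_0\le K$ satisfies
\[
\sup_{\f}\mathcal R(\hb,\f)\ge\frac{\omega^2}{1+\omega}\cdot\frac{\sigma^2}{32n}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) We may assume $K\le2s$. Let $\beta^1$ minimize $Q$ subject to $|\beta|_0\le s$, and let $\hb$ minimize
\[
F(b)=Q(b)+\|\Z(b-\beta^1)\|^2
\]
subject to $|b|_0\le K$. Fix $\beta$ with $|\beta|_0\le s$. Put $D=\|\Z(\beta-\beta^1)\|^2$, $t=1/(4+8\omega)$ and $b=\beta^1+t(\beta-\beta^1)$. Since $Q(\beta^1)\le Q(\beta)$,
\[
F(b)=(1-t)Q(\beta^1)+tQ(\beta)-tD+2t^2D\le Q(\beta)-tD+2t^2D .
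\]

If $K=2s$, the vector $b$ is feasible. Otherwise $s\ge2$, and we prune the part $v$ of $b$ that lies outside $\supp\beta^1$. It has at most $s$ non-zero coordinates, and $\|v\|_2^2\le t^2D/\phi$. Pad them with zeros to a list of length $s$, keep $r=K-s$ entries drawn without replacement, and multiply those by $s/r$. The resulting vector $b^*$ is feasible and has mean $b$, and
\[
\E^*\|\Z(b^*-b)\|^2=\frac{s-r}{r(s-1)}\Big(s\sum_jv_j^2\|z_j\|^2-\|\Z v\|^2\Big)\le2\omega t^2D .
\]
Also $\E^*F(b^*)=F(b)+2\E^*\|\Z(b^*-b)\|^2$. In both cases we obtain
\[
F(\hb)\le Q(\beta)-tD+2t^2(1+2\omega)D=Q(\beta)-tD/2 .
\]
It follows that
\[
Q(\beta)-Q(\hb)\ge\|\Z(\hb-\beta^1)\|^2+\frac t2D\ge\frac t4\|\Z(\hb-\beta)\|^2 .
\]

By \eqref{R}, the excess loss is at most $(4/t)\max_A\|\Pi_A\xi\|^2$. Here $A$ ranges over the unions of three sets of size $s$, and $\Pi_A$ is the projection on the span of the columns in $A$. There are at most $(ep/s)^{3s}$ such sets. Each $n\|\Pi_A\xi\|^2/\sigma^2$ is chi-square with at most $3s$ degrees of freedom, and $\E\exp(\chi^2_m/4)=2^{m/2}$. By Jensen's inequality their maximum has expectation at most $17s\log(ep/s)$. This proves (i).

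(ii) Take two mutually orthogonal blocks of $s$ columns, each with Gram matrix $I-(1-\phi)\one\one'/s$. Let the other columns be orthonormal and orthogonal to both blocks. If a vector has inner product $\mu$ with every column of a block, then $k$ columns of that block explain $\mu^2h(k)$ of its squared norm, where
\[
h(k)=\frac{k}{1-(1-\phi)k/s}.
\]
The function $h$ is convex and increasing on $[0,s]$. With $r=K-s$ we have $h(s)=(1+\omega)h(r)$. If an estimator uses $k_1$ and $k_2$ columns of the two blocks, convexity gives
\begin{equation}\label{conv}
h(k_1)+h(k_2)\le h(s)+h(r).
\end{equation}

Let $\eta^2=\sigma^2/(2nh(s))$ and $\mu=\eta\omega/4$. For $i=1,2$ let $\f_i$ lie in the span of the two blocks and have inner products $\mu+\eta$ with the columns of block $i$ and $\mu$ with those of the other block. Under $\f_i$, the loss of the estimator exceeds that of the projection on block $i$ by at least $\ell_i-\mu^2h(r)$, where
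\[
\ell_i=(\mu+\eta)^2\big(h(s)-h(k_i)\big)+\mu^2\big(h(r)-h(k_{3-i})\big).
\]
By \eqref{conv}, $\ell_i\ge0$ and
\[
\ell_1+\ell_2\ge\big((\mu+\eta)^2-\mu^2\big)\big(h(s)-h(r)\big)\ge2\mu\eta\,\omega h(r).
\]

Now $\|\f_1-\f_2\|^2=2\eta^2h(s)=\sigma^2/n$. By Pinsker's inequality the two laws of $\y$ are within $1/2$ in total variation. Hence $\E_1\ell_1+\E_2\ell_2\ge\mu\eta\,\omega h(r)$, and for one of the two vectors the regret is at least
\[
h(r)\Big(\frac{\mu\eta\omega}{2}-\mu^2\Big)=\frac{\eta^2\omega^2h(r)}{16}=\frac{\omega^2}{1+\omega}\cdot\frac{\sigma^2}{32n}.\qedhere
\]
\end{proof}

Thus $2s$ variables give the fast rate on every design. With $2s-1$ variables, $s\ge2$, the regret has no bound that is uniform over designs, since $\omega\to\infty$ as $\phi\to0$. The failure does not need large signals. If $\phi$ is chosen so that $\omega=\sqrt n$, the vectors in the proof have $\|\f_i\|\le2\sigma$, and the regret is at least $\sigma^2/(64\sqrt n)$.

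For $\omega\ge1$ the two bounds have the same dependence on $\omega$ and $n$. They differ by the factor $s\log(ep/s)$, and we have not determined whether this factor is needed in that range.

\section{Examples}\label{sec:ex}

\begin{example}[Correlated variables]
Return to Example~\ref{ex:corr}. At a level $\lambda<1$, each coefficient of the second group equals $2(1-\lambda)/(p-s+1)$. The whole group contributes less than $2(1-\lambda)/\lambda$ to $N_{\tb}(\lambda)$. At $\lambda=0.9$, where the first group enters, this is less than a quarter of one variable, whatever $p$ is. So rule \eqref{stop} lets the LASSO continue.

On this design $\phi(S)\ge1/2$ for all $S$. For every response $\y$, the best subset of size $s$ is therefore matched with $3s+3$ variables by Theorem~\ref{th:main}, and with $2s+1$ by Proposition~\ref{prop}. For $s\ge3$ the LASSO alone has no such guarantee at any size below $p-s$.
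\end{example}

\begin{example}[Hierarchical search]
BRT consider $d$ variables, $L$ functions of each, and the $p=(L+1)^d$ products of these functions. At each step their search selects $K$ terms from a set of candidates and adds the products of the selected terms to the candidates. Suppose that the functions are bounded by one, and use the estimator of Section~\ref{sec:elim} as the selector, with Gaussian noise and $\lambda_0$ as in \eqref{oracle}.

Theorem~\ref{th:main}(ii) is deterministic once the noise condition holds for all $p$ products. It therefore applies at all the steps simultaneously, although the candidates depend on the data. With probability at least $1-\delta$, each selected model predicts as well as any set $S$ of current candidates with $M(S)\le(1-22\eps)K$, up to a remainder of order
\[
\frac{\sigma^2|S|\,\big(d\log(L+1)+\log(2/\delta)\big)}{n\,\phi(S)} .
\]
Here $\phi(S)$ is computed within the current candidates only. The statement says nothing about terms that the search has not reached.
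\end{example}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Argyriou, A., Foygel, R., and Srebro, N. (2012). Sparse prediction with the $k$-support norm. {\it NIPS} 25.

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. {\it NIPS} 20.

Axiotis, K. and Sviridenko, M. (2021). Sparse convex optimization via adaptively regularized hard thresholding. {\it J. Mach. Learn. Res.}, {\bf 22}.

Axiotis, K. and Yasuda, T. (2023). Performance of $\ell_1$ regularization for sparse convex optimization. arXiv:2307.07405.

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. {\it Bernoulli}, {\bf 19}, 521--547.

Bickel, P., Ritov, Y., and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. {\it Ann. Statist.}, {\bf 37}, 1705--1732.

Bickel, P., Ritov, Y., and Tsybakov, A. (2010). Hierarchical selection of variables in sparse high-dimensional regression. {\it IMS Collections}, {\bf 6}, 56--69. arXiv:0801.1158.

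Dai, D., Rigollet, P., and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. {\it Ann. Statist.}, {\bf 40}, 1878--1905.

Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. {\it ICML}.

Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004). Least angle regression. {\it Ann. Statist.}, {\bf 32}, 407--451.

Elenberg, E., Khanna, R., Dimakis, A., and Negahban, S. (2018). Restricted strong convexity implies weak submodularity. {\it Ann. Statist.}, {\bf 46}, 3539--3568.

Hastie, T., Tibshirani, R., and Tibshirani, R. J. (2020). Best subset, forward stepwise or lasso? {\it Statist. Sci.}, {\bf 35}, 579--592.

Jain, P., Tewari, A., and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. {\it NIPS} 27.

Juditsky, A., Rigollet, P., and Tsybakov, A. (2008). Learning by mirror averaging. {\it Ann. Statist.}, {\bf 36}, 2183--2206.

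Koltchinskii, V., Lounici, K., and Tsybakov, A. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. {\it Ann. Statist.}, {\bf 39}, 2302--2329.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. {\it COLT}.

Lin, H., Mirrokni, V., and Woodruff, D. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Liu, G. (2026). Generalized ridge refitting for the Lasso and prediction improvement bounds. arXiv:2609.10933.

Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. {\it Inf. Inference}, {\bf 9}, 899--933.

Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. {\it ICML}.

Natarajan, B. (1995). Sparse approximate solutions to linear systems. {\it SIAM J. Comput.}, {\bf 24}, 227--234.

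Nemhauser, G. and Wolsey, L. (1978). Best algorithms for approximating the maximum of a submodular set function. {\it Math. Oper. Res.}, {\bf 3}, 177--188.

Oliveira, R. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. {\it Probab. Theory Related Fields}, {\bf 166}, 1175--1194.

Pilanci, M., Wainwright, M., and El Ghaoui, L. (2015). Sparse learning via Boolean relaxations. {\it Math. Program.}, {\bf 151}, 63--87.

Raghavendra, P. and Steurer, D. (2010). Graph expansion and the unique games conjecture. {\it STOC}.

Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. {\it Ann. Statist.}, {\bf 39}, 731--771.

Shalev-Shwartz, S., Srebro, N., and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. {\it SIAM J. Optim.}, {\bf 20}, 2807--2832.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\it J. Roy. Statist. Soc. B}, {\bf 58}, 267--288.

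Tibshirani, R. J. (2013). The lasso problem and uniqueness. {\it Electron. J. Statist.}, {\bf 7}, 1456--1490.

Till\'e, Y. (1996). An elimination procedure for unequal probability sampling without replacement. {\it Biometrika}, {\bf 83}, 238--241.

van de Geer, S. and B\"uhlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. {\it Electron. J. Statist.}, {\bf 3}, 1360--1392.

\endgroup
\end{document}
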